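\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\D{\mathcal{D}}
\def\M{\mathcal{M}}
\def\Li{\mathcal{L}}
\def\F{\mathcal{F}}
\def\A{\mathcal{A}}
\def\e{\epsilon}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\one{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bco}{bco}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Optimal Local Differential Privacy for Two Users is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The locally $\e$-differentially private mechanisms available to one user form a polytope. We study the corresponding convex set for two users who may interact, and prove that membership of it is undecidable for one fixed alphabet size. For every $\e>0$, it is also undecidable whether the optimal utility of a simple guessing task equals a given value, and whether an optimal protocol exists. When one does exist, its number of rounds has no computable bound. Three data values already suffice for every bounded number of rounds to be suboptimal.
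\end{abstract}

\maketitle

\section{Introduction}

Differential privacy \cite{Dwo06} limits the influence of any one record on a released result. In the local model, which goes back to randomised response \cite{War65}, the owners of the records enforce this limit themselves. A user with a value in $D=\{1,\dots,n\}$ applies a stochastic matrix in which any two entries of a column differ by a factor of at most $e^\e$. The $n\times n$ matrices of this kind form a polytope $\D$.

Holohan, Leith and Mason \cite{HLM16} studied the extreme points of $\D$. Their aim was to guide the design of optimal private sanitisations of a database. For one user, design is a finite problem: Kairouz, Oh and Viswanath \cite{KOV14} reduce it to a linear programme for a large class of utilities, and recent work refines its geometry and complexity \cite{NPL26,Rav26}.

A database has several rows, however, and their owners can take turns to speak. If each user holds one bit this changes nothing, since independent randomised responses are optimal among all interactive protocols \cite{KOV15}. For larger alphabets, interaction can reduce sample complexity by large factors \cite{JMNR19,JMR20}. Those separations concern growing alphabets and many users. They leave open the basic geometric question: for a fixed alphabet and two users, what replaces $\D$, and can we optimise over it?

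We show that the replacement has no effective description. Fix any $\e>0$.
\begin{enumerate}
\item For $n=3$, there is a linear utility for which every bounded number of rounds is strictly suboptimal (Theorem~\ref{th:three}).
\item Suppose the analyst is given a list of rectangles $I\times J\subseteq D^2$ with $|I|=|J|=n/2$, and must name one that contains a uniformly random database. The success probability is at most $(e^\e/(1+e^\e))^2$. It is undecidable whether this bound is the supremum (Theorem~\ref{th:value}). Even when it is known to be the supremum, it is undecidable whether it is attained, and the number of rounds needed to attain it has no computable bound (Theorem~\ref{th:attain}).
\item For one fixed $n$ and any rational $e^\e$, it is undecidable whether a given sanitisation $D^2\to D^2$ can be implemented under local $\e$-differential privacy (Theorem~\ref{th:member}).
\end{enumerate}
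The proofs have two ingredients. Columns with no loose entries, in the terminology of \cite{HLM16}, can encode any rational point configuration. The biconvex hull of a finite configuration can in turn carry out a recursion on convex sets.

We use the bimartingales of Aumann and Hart \cite{AH86}. Similar descriptions of protocols appear in information complexity, where infinitely many rounds can be needed \cite{MI13,BGPW13}. The closest work is that of Basu, Khorasgani, Maji and Nguyen on secure two-party computation. They show that feasibility with a given number of rounds is decidable \cite{BKMN22}, and that arbitrarily many rounds can be required \cite{BKMN23}. A later paper \cite{BKMN25} announces that the relevant hulls of finite sets are semialgebraic and that feasibility is decidable with no bound on the rounds. As we understand those statements, they are incompatible with Example~\ref{ex:nonsa} and Corollary~\ref{cor:secure} below. We have not examined that proof and use nothing from it. The example rests only on the elementary arguments of Section~\ref{sc:gadget}.

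Section~\ref{sc:back} contains definitions and background. Section~\ref{sc:prelim} transfers questions about biconvex hulls to private protocols, and Section~\ref{sc:rec} constructs the hulls we need. The main theorems are proved in Section~\ref{sc:main}. Their limits and consequences are discussed in Section~\ref{sc:disc}, and Section~\ref{sc:conc} concludes.

\section{Notation and Background}\label{sc:back}

Throughout, $\e>0$ is fixed, $\one$ is the vector of ones and $e_j$ is the $j$th standard basis vector. We write $\conv$ and $\aff$ for convex and affine hulls.

\subsection{Biconvexity}

Let $E,E'$ be finite-dimensional affine spaces. A subset of $E\times E'$ is \emph{biconvex} if every section obtained by fixing one of the two coordinates is convex. The smallest biconvex set containing $T$ is denoted $\bco(T)$. A function is \emph{biconvex} (\emph{biaffine}) if it is convex (affine) in each coordinate separately.

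\begin{definition}[Bimartingale \cite{AH86}]
A bimartingale is a finitely branching rooted tree in which each node $z$ has a position in $E\times E'$ and a weight $\pi_z>0$. The root has weight 1. At an internal node, the weight is the sum of the children's weights, the position is the weighted mean of their positions, and one of the two coordinates is the same for all the children. The bimartingale \emph{ends in $T$} if its leaves lie in $T$ and have total weight 1. Their weights then define its \emph{law} on $T$.
\end{definition}

Induction on the depth gives two facts about finite bimartingales. First, $\bco(T)$ is the set of roots of those that end in $T$, and all their nodes lie in $\bco(T)$. Second, for biconvex $f$,
\begin{equation}\label{eq:jensen}
f(\text{root})\le\sum_{\text{leaves }z}\pi_zf(z),
\end{equation}
with equality if $f$ is biaffine.

To handle limits we need a second hull. Let $T$ be a finite subset of $B\times B'$, where $B,B'$ are compact and convex. We write $T^*$ for the set of $z\in B\times B'$ such that $f(z)\le0$ for every continuous biconvex $f:B\times B'\to\R$ with $f\le0$ on $T$. This set is compact and biconvex. Our statements about $T^*$ hold for any choice of $B,B'$ unless one is specified.

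\subsection{Locally private protocols}

Two users hold $i,j\in D$. A \emph{protocol} is a finite rooted tree with an output at each leaf. Each internal node belongs to one user, who publicly chooses a child with probabilities that depend on that user's value. The depth is the number of \emph{rounds}. The protocol is \emph{private} if changing either $i$ or $j$ changes the probability of each leaf by a factor of at most $e^\e$. This is fully interactive local differential privacy, in which the budget applies to the whole transcript. Protocols are private unless we say otherwise.

\begin{definition}
We denote by $\M\subset\R^{n^2\times n^2}$ the set of input--output matrices of private protocols with outputs in $D^2$.
\end{definition}

The set $\M$ is convex and contains $A\otimes A'$ for all $A,A'\in\D$. The normalised columns permitted in $\D$ form the polytope
$$Z=\Bigl\{a\in\R^n:\ \sum_i a_i=n,\quad 0\le a_i\le e^\e a_{i'}\ \ \forall\, i,i'\Bigr\}.$$

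\begin{lemma}\label{lm:prot}
Apart from their outputs and any unreachable nodes, private protocols correspond to finite bimartingales in $Z\times Z$ with root $(\one,\one)$. A node $z$ at position $(a,b)$ is reached on input $(i,j)$ with probability $\pi_za_ib_j$.
\end{lemma}

\begin{proof}
The probability of reaching $z$ is a function of $i$ times a function of $j$. Normalising both factors to have mean 1 defines $\pi_z$, $a$ and $b$. This probability is a sum of leaf probabilities, so privacy gives $a,b\in Z$. A message changes only the speaker's factor, and summing over the children gives the bimartingale identities.

Conversely, suppose the first coordinate moves from $a$ at $z$ to $a'$ at a child $z'$. The first user then chooses $z'$ with probability $\pi_{z'}a'_i/(\pi_za_i)$. The second user acts in the same way.
\end{proof}

\subsection{A guessing task}

For a non-empty proper subset $I\subset D$, let $v_I\in Z$ be proportional to $e^\e$ on $I$ and to 1 elsewhere. These are the staircase columns of \cite{KOV14}. Write $a(I)=\frac1n\sum_{i\in I}a_i$. For $a\in Z$, the mean of $a$ on $I$ is at most $e^\e$ times its mean off $I$. Hence $a(I)\le v_I(I)$, with equality only for $a=v_I$.

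A \emph{list} $\Li$ is a non-empty set of pairs $(I,J)$ of such subsets. A protocol with outputs in $\Li$ earns $1/(v_I(I)v_J(J))$ if its output $(I,J)$ satisfies $(i,j)\in I\times J$, and earns nothing otherwise. Its \emph{score} is the expected amount earned when $(i,j)$ is uniform. The best output at a leaf $(a,b)$ gives conditional score
$$U(a,b)=\max_{(I,J)\in\Li}\frac{a(I)\,b(J)}{v_I(I)\,v_J(J)}\le1 .$$
Let $\val(\Li)\le1$ be the supremum of the scores. A protocol with score 1 is \emph{perfect}. This happens exactly when every leaf with output $(I,J)$ has position $(v_I,v_J)$.

A list is \emph{balanced} if all its sets have size $n/2$. The score is then the probability of a correct guess divided by $(e^\e/(1+e^\e))^2$.

\textbf{Remark:} Apply Carath\'eodory's theorem to the positions and conditional scores of the children of a node. It shows that $n+1$ children per node suffice to obtain any given score, with no increase in depth. By compactness, the best score with at most $r$ rounds is attained.

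\subsection{An undecidable problem}

We use Tarski's theorem that first-order sentences about the ordered field $\R$ are decidable, together with the following result.

\begin{theorem}[Mihailova \cite{Mih58}]\label{th:mih}
There is a finitely generated subgroup $G$ of $SL_4(\mathbb{Z})$ such that no algorithm decides whether a given $g\in SL_4(\mathbb{Z})$ lies in $G$.
\end{theorem}

This is often stated for a product of two free groups of rank 2, which embeds block diagonally in $SL_4(\mathbb{Z})$.

\section{Preliminary results}\label{sc:prelim}

\subsection{Encoding point configurations}

Although the $v_I$ are very special vectors, groups of them can stand in for arbitrary rational points.

\begin{lemma}\label{lm:embed}
Let $p_1,\dots,p_m\in\Q^d$. For every even $n$ above a computable threshold, one can construct disjoint non-empty families $\F_1,\dots,\F_m$ of $n/2$-element subsets of $D$, with at most $n$ sets in total, such that:
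\begin{itemize}
\item[(i)] there is an affine map $\alpha:\R^d\to\R^n$ with $\alpha(0)=\one$, for which $\alpha(p_k)$ is the average of the $v_I$, $I\in\F_k$;
\item[(ii)] there is an affine map $\beta:\R^n\to\R^d$ with $\beta(\one)=0$ and $\beta(v_I)=p_k$ for all $I\in\F_k$;
\item[(iii)] if $\sum_k\sum_{I\in\F_k}c_Iv_I=\one$, then $c_I$ is constant on each family.
\end{itemize}
The families do not depend on $\e$.
\end{lemma}

\begin{proof}
After scaling, the $p_k$ have integer coordinates $p_{k,r}$ with $|p_{k,r}|\le K$ for some integer $K\ge1$. Let $\Omega$ consist of $m$ disjoint blocks of size $2K$. We choose functions $\sigma_1,\dots,\sigma_h:\Omega\to\{\pm1\}$. For $r\le d$, the function $\sigma_r$ has $K+p_{k,r}$ plus signs on block $k$, so its mean there is $p_{k,r}/K$. The remaining functions run through all those with exactly $K$ plus signs on every block. We repeat them as needed so that $n=2h\ge|\Omega|$.

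The functions with $r>d$ separate the points of $\Omega$. They also span the space of functions with zero sum on every block. Indeed, exchanging a plus at $\omega$ with a minus at $\omega'$ in the same block changes such a function by $2(e_{\omega'}-e_\omega)$.

Identify $D$ with $\{1,\dots,h\}\times\{\pm1\}$ and put $I_\omega=\{(r,\sigma_r(\omega)):r\le h\}$. These sets are distinct. Let $\F_k$ consist of those with $\omega$ in block $k$. With $\kappa=(e^\e-1)/(e^\e+1)$, we have
$$v_{I_\omega}(r,s)=1+\kappa s\,\sigma_r(\omega).$$

For (i), let $\alpha(x)(r,s)$ equal $1+\kappa sx_r/K$ for $r\le d$, and 1 otherwise.

For (ii), fix $r\le d$ and consider the function equal to $p_{k,r}$ on each block $k$. It differs from $K\sigma_r$ by a function with zero block sums, so it has the form $\sum_{q}\lambda_{rq}\sigma_q$. Set $\beta(v)_r=\sum_q\lambda_{rq}(v(q,1)-1)/\kappa$.

For (iii), subtracting coordinates $(r,1)$ and $(r,-1)$ shows that $c$ is orthogonal to every $\sigma_r$. It is therefore constant on blocks.
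\end{proof}

We note a consequence for the one-user polytope.

\begin{corollary}\label{cor:face}
Every rational polytope is affinely isomorphic to a face of $\D$ for some $n$.
\end{corollary}

\begin{proof}
Using suitably scaled slack variables, write the polytope as
$$\Bigl\{c\ge0:\ \sum_k c_k=1,\ \sum_k c_kp_k=0\Bigr\}$$
with rational $p_k$. Assign one column to each set $I$ in Lemma~\ref{lm:embed}. Requiring that column to be a multiple $c_Iv_I$, and all other columns to vanish, amounts to making some constraints of $\D$ tight. The resulting face is $\{c\ge0:\sum_I c_Iv_I=\one\}$. On it $\sum_I c_I=1$, and by (i)--(iii), summing over each family maps it bijectively to the given polytope.
\end{proof}

\subsection{From hulls to protocols}

Let $T\subset E\times E'$ be a non-empty finite set of rational points, and let $o$ be a rational point, which we take as the origin. Apply Lemma~\ref{lm:embed}, with a common $n$, to the set of first coordinates of $T$ and to the set of second coordinates. We use $\alpha,\beta$ for the resulting product maps, which carry bimartingales to bimartingales.

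For $\tau\in T$, let $\Li_\tau$ be the product of the two families belonging to its coordinates. The disjoint union of the $\Li_\tau$ is a balanced list $\Li(T,o)$. Each user has at most $n$ sets, so we may label its members by distinct elements of $D^2$. For $c\in\R^T$, define the $n^2\times n^2$ matrix $W_c$ by
$$W_c\bigl((i,j),(I,J)\bigr)=\frac{c_\tau}{|\Li_\tau|}\,(v_I)_i\,(v_J)_j,\qquad (I,J)\in\Li_\tau,$$
with all other columns zero.

\begin{proposition}\label{pr:transfer}
Let $\Li=\Li(T,o)$.
\begin{itemize}
\item[(a)] $\Li$ has a perfect protocol if and only if $o\in\bco(T)$. A perfect protocol with $r$ rounds gives a bimartingale of depth $r$ from $o$ that ends in $T$.
\item[(b)] $W_c\in\M$ if and only if a finite bimartingale from $o$ ends in $T$ with law $c$.
\item[(c)] If a bounded, possibly infinite, bimartingale from $o$ ends in $T$, then $\val(\Li)=1$.
\item[(d)] If $\val(\Li)=1$, then $o\in T^*$, where $B\times B'=\beta(Z\times Z)$.
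\end{itemize}
\end{proposition}

\begin{proof}
Applying $\beta$ to a perfect protocol gives a bimartingale from $o$, in which leaves with output in $\Li_\tau$ are sent to $\tau$. If a protocol implements $W_c$, then $c$ is a probability vector and the score is $\sum_\tau c_\tau=1$. So that protocol is perfect, and its image has law $c$.

Conversely, take a finite bimartingale from $o$ that ends in $T$ with law $c$. It lies in $\conv T$, so $\alpha$ maps it into $Z\times Z$. At each leaf $\alpha(\tau)$, append two rounds in which the users split their coordinates uniformly over the relevant families. The result is perfect and implements $W_c$. This proves (a) and (b).

In (c), boundedness again makes every node a mean of its descendant leaves, so all nodes lie in $\conv T$. We truncate at a large depth and use the same construction, with arbitrary outputs at unfinished nodes.

For (d), let $f$ be continuous and biconvex, with $f\le0$ on $T$. The function $1-U$ is continuous and non-negative on $Z\times Z$, and it vanishes only where $f\circ\beta\le0$. Given $\delta>0$, compactness yields $M$ with $f\circ\beta\le\delta+M(1-U)$. By \eqref{eq:jensen}, every protocol satisfies $f(o)\le\delta+M(1-\text{score})$. Hence $f(o)\le\delta$, and so $f(o)\le0$.
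\end{proof}

\subsection{A local maximum principle}

The next lemma is a version of the known locality of directional convex hulls \cite{Mat01,Kir03}.

\begin{lemma}\label{lm:local}
Let $O\subset E'$ be open, and let $\phi$ be continuous and biconvex on $B\times B'$. Suppose that $\phi\le0$ on $T\cap(B\times\overline O)$ and on $T^*\cap(B\times\partial O)$. Then $\phi\le0$ on $T^*\cap(B\times\overline O)$.
\end{lemma}

\begin{proof}
Let $\delta>0$. The set of points over $\partial O$ where $\phi\ge\delta$ is compact and misses $T^*$. Summing the positive parts of finitely many separating functions gives a continuous biconvex $f\ge0$ that vanishes on $T$ and is positive on this set. For large $M$, we have $\phi-\delta<Mf$ at all points over $\partial O$, and hence near them.

Define $\psi=\max(\phi-\delta,Mf)$ over $\overline O$, and $\psi=Mf$ elsewhere. Convexity along a segment is a local property, so $\psi$ is continuous and biconvex. It vanishes on $T$, so $\psi\le0$ on $T^*$. Thus $\phi\le\delta$ on $T^*\cap(B\times\overline O)$.
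\end{proof}

\section{Recursions inside biconvex hulls}\label{sc:rec}

Let $\Delta=[-1,1]^d$. A \emph{system} consists of rational polytopes $S\subseteq\Delta$ and $R\subseteq\Delta\times\Delta^2$, where $S$ may be empty. We write points of $\R^{2d}$ as $w=(w_1,w_2)$, and for $Y\subseteq\R^{2d}$ we put
$$R(Y)=\{x:(x,w)\in R\text{ for some }w\in Y\}.$$
Let $P$ be the smallest convex set such that $S\subseteq P$ and $R(P^2)\subseteq P$, where $P^2=P\times P$. Note that $P\subseteq\Delta$. We shall exhibit $P$ as a section of the biconvex hull of a finite set.

\subsection{The construction}\label{sc:gadget}

The first coordinate carries the data. Let $V=V_0\oplus V_1\oplus V_2\oplus V_3$, where $V_0,V_1,V_2$ are copies of $\R^{1+d}$ and $V_3=\R^{1+2d}$. Write $[x]_k$ for the vector $(1,x)$ in $V_k$, and extend this notation to sets. For $u\in V$, let $u_k$ be its component in $V_k$ and let $m_k(u)$ be the first entry of $u_k$. We take $E=\{u\in V:\sum_km_k(u)=1\}$.

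The second coordinate lies in $E'=\R^2$ and controls the recursion. There are seven \emph{sites}:
\begin{gather*}
y_0=(0,0),\quad y_1=(2,0),\quad y_2=(0,2),\quad y_3=(1,1),\\
y_0'=(-1,-1),\quad y_1'=(4,0),\quad y_2'=(0,4).
\end{gather*}
They lie on four segments:
$$\Sigma_0=[y_3,y_0'],\quad\Sigma_1=[y_0,y_1'],\quad\Sigma_2=[y_0,y_2'],\quad\Sigma_3=[y_1,y_2].$$
The sites on $\Sigma_k$ are its two endpoints and its midpoint, which is $y_k$. Let $\Lambda_k$ be the line containing $\Sigma_k$. Any two of these lines meet at a site that belongs to both segments.

We attach a \emph{terminal polytope} in $E$ to each site. At $y_k'$ it is $[\Delta]_k$. At $y_k$ it is $T_k$, where
\begin{align*}
T_0&=\conv\bigl([S]_0\cup\{2[x]_l-[x]_0:\ x\in\Delta,\ l=1,2\}\bigr),\\
T_l&=\{2[w]_3-[w_l]_l:\ w\in\Delta^2\}\qquad(l=1,2),\\
T_3&=\{2[x]_0-[w]_3:\ (x,w)\in R\}.
\end{align*}
Let $T=T(S,R)$ be the finite set of pairs $(u,y)$ in which $y$ is a site and $u$ is a vertex of its terminal polytope. By inspection, every $(u,y)\in T$ satisfies
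\begin{equation}\label{eq:support}
u_k\ne0\ \Longrightarrow\ y\in\Sigma_k .
\end{equation}

For $(x,w)\in R$ and $l=1,2$, each point on the left below is the midpoint of the two points on its right, and only one coordinate changes:
\begin{equation}\label{eq:cycle}
\begin{array}{lcll}
([x]_0,y_0)&\to&([x]_0,y_0')^\dagger,&([x]_0,y_3),\\
([x]_0,y_3)&\to&(2[x]_0-[w]_3,y_3)^\dagger,&([w]_3,y_3),\\
([w]_3,y_3)&\to&([w]_3,y_1),&([w]_3,y_2),\\
([w]_3,y_l)&\to&(2[w]_3-[w_l]_l,y_l)^\dagger,&([w_l]_l,y_l),\\
([w_l]_l,y_l)&\to&([w_l]_l,y_l')^\dagger,&([w_l]_l,y_0),\\
([w_l]_l,y_0)&\to&(2[w_l]_l-[w_l]_0,y_0)^\dagger,&([w_l]_0,y_0).
\end{array}
\end{equation}
The points marked $\dagger$ lie in terminal polytopes, so one further step takes them into $T$. Starting from $([x]_0,y_0)$, this cycle reaches each of $([w_1]_0,y_0)$ and $([w_2]_0,y_0)$ with weight $1/64$, and otherwise ends in $T$.

The next calculation will show that other moves achieve nothing more.

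\begin{lemma}\label{lm:sections}
Let $X_0,X_1,X_2\subseteq\R^d$ and $X_3\subseteq\R^{2d}$ be convex, with $S\subseteq X_0$. Put $C_k=\conv(T_k\cup[X_k]_k)$. Then $C_k\cap V_k=[X_k]_k$ for each $k$, and
\begin{align*}
C_0\cap V_l&=[X_0\cap\Delta]_l\qquad(l=1,2),\\
C_l\cap V_3&=\{[w]_3:\ w\in\Delta^2,\ w_l\in X_l\}\qquad(l=1,2),\\
C_3\cap V_0&=[R(X_3)]_0 .
\end{align*}
\end{lemma}

\begin{proof}
A point of $C_0$ is a convex combination
$$\theta_0[x]_0+\theta_1(2[x']_1-[x']_0)+\theta_2(2[x'']_2-[x'']_0),\qquad x\in X_0,\quad x',x''\in\Delta,$$
where terms of weight zero may be omitted. It lies in $V_0$ exactly when $\theta_1=\theta_2=0$. It lies in $V_1$ exactly when $\theta_2=0$, $\theta_0=\theta_1=\frac12$ and $x=x'$, and it then equals $[x]_1$. The case of $V_2$ is symmetric.

For $l=1,2$, a point of $C_l$ is $(1-\theta)[x]_l+\theta(2[w]_3-[w_l]_l)$ with $x\in X_l$ and $w\in\Delta^2$. It lies in $V_l$ exactly when $\theta=0$. It lies in $V_3$ exactly when $\theta=\frac12$ and $x=w_l$, and it then equals $[w]_3$.

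A point of $C_3$ is $(1-\theta)[w']_3+\theta(2[x]_0-[w]_3)$ with $w'\in X_3$ and $(x,w)\in R$. It lies in $V_3$ exactly when $\theta=0$. It lies in $V_0$ exactly when $\theta=\frac12$ and $w'=w$, and it then equals $[x]_0$.
\end{proof}

\begin{proposition}\label{pr:finite}
We have $([x]_0,y_0)\in\bco(T)$ if and only if $x\in P$.
\end{proposition}

\begin{proof}
The set $X=\{x:([x]_0,y_0)\in\bco(T)\}$ is convex and contains $S$. By \eqref{eq:cycle}, it contains $R(X^2)$. Hence $P\subseteq X$.

For the converse, apply Lemma~\ref{lm:sections} with $X_0=X_1=X_2=P$ and $X_3=P^2$. Let $H$ be the union of the sets
\begin{gather*}
C_k\times\{y_k\}\quad(0\le k\le3),\qquad[\Delta]_k\times\{y_k'\}\quad(0\le k\le2),\\
[R(P^2)]_0\times\Sigma_0,\qquad[P]_0\times[y_0,y_0'],\\
[P]_1\times\Sigma_1,\qquad[P]_2\times\Sigma_2,\qquad[P^2]_3\times\Sigma_3 .
\end{gather*}
This set contains $T$ and satisfies \eqref{eq:support}. We check that it is biconvex.

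First fix $y$. At a site, the section is $C_k$ or $[\Delta]_k$, because by Lemma~\ref{lm:sections} this set contains the contributions of the segments through the site. At any other $y$, the section is empty or is one of $[R(P^2)]_0$, $[P]_k$, $[P^2]_3$. All these sets are convex.

Now fix $u$. If $u$ has two non-zero components, then by \eqref{eq:support} its section has at most one point. Otherwise Lemma~\ref{lm:sections} gives the following cases.
\begin{itemize}
\item If $u=[x]_0$, the section is $\Sigma_0$ for $x\in R(P^2)$ and $[y_0,y_0']$ for $x\in P\setminus R(P^2)$. For $x\notin P$ it is contained in $\{y_0'\}$.
\item If $u=[x]_l$ with $l\in\{1,2\}$, the section is $\Sigma_l$ for $x\in P$. For $x\notin P$ it is contained in $\{y_l'\}$.
\item If $u=[w]_3$, the section is $\Sigma_3$ for $w\in P^2$. For $w\notin P^2$ it is contained in $\{y_1\}$ or in $\{y_2\}$.
\end{itemize}
Thus $\bco(T)\subseteq H$, and the first case gives $X\subseteq P$.
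\end{proof}

\begin{example}\label{ex:nonsa}
Let $d=2$ and $S=\{(1,1)\}$, and let $R$ be defined by $x=\operatorname{diag}(\frac12,\frac14)\,w_1$. Then
$$P=\conv\{(2^{-k},4^{-k}):k=0,1,2,\dots\}.$$
The extreme points of $P$ form a countably infinite set, which is impossible for a semialgebraic set. So the biconvex hull of the finite set $T$ is not semialgebraic.
\end{example}

\subsection{Limits of protocols}

Finite bimartingales find the smallest solution of the recursion. In the limit, they also find solutions in which the recursion continues for ever.

\begin{proposition}\label{pr:limit}
Let $T=T(S,R)$.
\begin{itemize}
\item[(a)] If $x\in X$ for some set with $X\subseteq R(X^2)$, then a bounded bimartingale from $([x]_0,y_0)$ ends in $T$.
\item[(b)] If $S=\emptyset$ and $([x]_0,y_0)\in T^*$, then $x\in X$ for some set with $X\subseteq R(X^2)$.
\end{itemize}
\end{proposition}

\begin{proof}
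For (a), repeat \eqref{eq:cycle}, always choosing $w\in X^2$. The unfinished weight after $r$ cycles is $32^{-r}$.

For (b), let $F(y)=\{u:(u,y)\in T^*\}$. These sets are compact and convex.

\emph{Step 1: \eqref{eq:support} holds on $T^*$.} Let $\ell_k$ be an affine function with zero set $\Lambda_k$. The entries of $\pm\ell_k(y)u_k$ are biaffine and vanish on $T$, so they vanish on $T^*$. Thus $u_k\ne0$ implies $y\in\Lambda_k$. Since $0\notin E$, the set $T^*$ lies over the four lines.

Suppose $F(\bar y)\neq\emptyset$ for some $\bar y\in\Lambda_k\setminus\Sigma_k$. The open ray of $\Lambda_k\setminus\Sigma_k$ containing $\bar y$ meets no site and no other line. Take a thin open rectangle $O$ along this ray whose closure meets no site and no other line. Place its near end strictly between $\Sigma_k$ and $\bar y$, and its far end beyond $B'$. Let $\phi$ be the affine function of $y$ that measures displacement along the ray from the near end. Then $\phi=0$ at all points of $T^*$ over $\partial O$, while $\phi>0$ over $\bar y$. This contradicts Lemma~\ref{lm:local}.

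\emph{Step 2: the section at a midpoint.} Fix $k$, and let $y^\pm$ be the endpoints of $\Sigma_k$. Put $A^\pm=F(y^\pm)\cap V_k$, and define the compact convex set $X_k$ by $[X_k]_k=A^+\cap A^-$. We claim that
\begin{equation}\label{eq:claim}
F(y_k)\subseteq C_k=\conv(T_k\cup[X_k]_k).
\end{equation}
If not, there is an affine function $a$ on $E$ that is negative on $C_k$ and positive at some point of $F(y_k)$.

We first find an affine function $b$ such that
\begin{equation}\label{eq:sandwich}
a+b<0\text{ on }A^+,\qquad a-b<0\text{ on }A^- .
\end{equation}
If either set is empty, a constant will do. Otherwise, the compact convex set
$$\{(u^+-u^-,\ a(u^+)+a(u^-)):\ u^\pm\in A^\pm\}$$
misses the ray $\{0\}\times[0,\infty)$. Strict separation gives a linear $b_0$ and $\lambda\ge0$ such that $b_0(u^+-u^-)+\lambda(a(u^+)+a(u^-))<0$ for all $u^\pm\in A^\pm$. By compactness we may increase $\lambda$ slightly, and then scale so that $\lambda=1$. Now $\max_{A^+}(a+b_0)+\max_{A^-}(a-b_0)<0$, and adding a constant to $b_0$ gives \eqref{eq:sandwich}.

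Let $s(y)$ be the affine function with $s(y^\pm)=\pm1$ that is constant on lines perpendicular to $\Sigma_k$. Consider the biaffine function
$$\phi(u,y)=a(u)+s(y)b(u)-M\sum_{l\ne k:\ y_k\in\Sigma_l}m_l(u)\,\langle y-y_k,\ y_l-y_k\rangle .$$
Over the two points of $\Sigma_k$ where $s=\pm(1-\eta)$, with $0<\eta<1$, every point of $T^*$ has $u\in V_k$, so the sum vanishes. As $\eta\to0$, all limit points of such $u$ lie in $A^\pm$. By \eqref{eq:sandwich} and compactness, we can fix $\eta$ so that $\phi<0$ at all these points of $T^*$, whatever the value of $M$.

Let $O$ be the rectangle given by $|s|<1-\eta$ and $\operatorname{dist}(y,\Lambda_k)<\eta'$. For small $\eta'$, the only site in $\overline O$ is $y_k$, and $\overline O$ meets only segments that contain $y_k$. Any remaining point of $T^*$ over $\partial O$ therefore has $y\in\Sigma_l\setminus\{y_k\}$ and $u\in V_l$, for some $l$ in the sum. There the sum equals $\langle y-y_k,y_l-y_k\rangle$, which is positive and bounded away from zero. So for large $M$, we have $\phi<0$ at all points of $T^*$ over $\partial O$.

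Over $y_k$ we have $\phi=a$, which is negative on $T_k$. Lemma~\ref{lm:local} gives $a\le0$ on $F(y_k)$. This contradiction proves \eqref{eq:claim}.

\emph{Step 3: the recursion.} Each $[X_k]_k$ is contained in the sections at both ends of $\Sigma_k$. Combining this with \eqref{eq:claim} and Lemma~\ref{lm:sections} gives
$$X_0\subseteq R(X_3),\qquad X_3\subseteq X_1\times X_2,\qquad X_1,X_2\subseteq X_0 .$$
Hence $X_0\subseteq R(X_0^2)$. Finally, $[x]_0\in F(y_0)\cap V_0\subseteq C_0\cap V_0=[X_0]_0$.
\end{proof}

\section{Optimal protocols for two users}\label{sc:main}

\subsection{Three data values}

We begin with a small case that needs none of Section~\ref{sc:rec}. It places the four-point configuration of Aumann and Hart \cite{AH86} and Tartar \cite{Tar93} inside $Z\times Z$.

\begin{theorem}[$n=3$]\label{th:three}
For $n=3$ there is a list of eight pairs with $\val(\Li)=1$ such that, for every $r$, the best score with $r$ rounds is less than 1. In particular, $\M$ is not closed.
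\end{theorem}

\begin{proof}
Let
\begin{align*}
\F_1&=\{\{1\}\},&\F_2&=\{\{1,2\},\{1,3\}\},\\
\F_3&=\{\{2\},\{3\}\},&\F_4&=\{\{2,3\}\},
\end{align*}
and let $p_k$ be the average of the $v_I$, $I\in\F_k$. The points $p_1,p_2,\one,p_3,p_4$ lie in this order on the segment $\{a\in Z:a_2=a_3\}$, since their first entries are
$$\frac{3e^\e}{e^\e+2}>\frac{3e^\e}{2e^\e+1}>1>\frac3{e^\e+2}>\frac3{2e^\e+1}.$$
Abbreviate $(p_k,p_l)$ to $kl$. Let $T=\{12,31,43,24\}$, and let $\Li$ be the union of the sets $\F_k\times\F_l$ for $kl\in T$.

Two rounds take $(\one,\one)$ to the four points $22,32,33,23$. From there we repeat the splittings
$$22\to12,\,32;\qquad32\to31,\,33;\qquad33\to43,\,23;\qquad23\to24,\,22 .$$
Each enters $T$ with a fixed positive probability. From a point of $T$, two more rounds reach positions $(v_I,v_J)$ with $(I,J)\in\Li$. Truncating this process gives $\val(\Li)=1$.

Now suppose there is a perfect protocol. The linear map that averages the second and third entries fixes $\one$ and sends $v_I$ to $p_k$ for $I\in\F_k$. Applying it to both coordinates gives $(\one,\one)\in\bco(T)$. But no two points of $T$ share a coordinate, so $\bco(T)=T$, a contradiction.

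The best score with $r$ rounds is attained, so it is less than 1. Finally, label the eight pairs by elements of $D^2$ and let the ninth output earn nothing. The score is then a linear function on $\M$ that does not attain its supremum, so the bounded set $\M$ is not closed.
\end{proof}

\subsection{Existence of an optimal protocol}

Let $G$ be the group in Theorem~\ref{th:mih}, with generators $\gamma_1,\dots,\gamma_k$ closed under inversion. For a $4\times4$ matrix $h$, let $\xi(h)$ be the vector of all monomials of degree at most 2 in its entries, including the constant 1. Every polynomial of degree at most 2 in $h$ is a linear function of $\xi(h)$. There are invertible rational matrices $L_j$ with $L_j\xi(h)=\xi(\gamma_jh)$.

Let $\R^d$ be the direct sum of $k$ copies of the space containing $\xi(h)$. Define invertible maps on it by
$$N_1(e_j\otimes\zeta)=\lambda\,e_{j+1}\otimes\zeta,\qquad N_2(e_j\otimes\zeta)=\lambda\,e_j\otimes L_j\zeta ,$$
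with indices modulo $k$. Here the rational $\lambda>0$ is small enough that $N_1,N_2$ map $\Delta$ into itself. For $g\in SL_4(\mathbb{Z})$, put
$$x_g=e_1\otimes\xi(g)/\|\xi(g)\|_\infty\in\Delta .$$
Up to positive scalars, the images of $x_g$ under products of $N_1$ and $N_2$ are exactly the vectors $e_j\otimes\xi(\gamma g)$ with $j\le k$ and $\gamma\in G$.

Our first system is
\begin{equation}\label{eq:sysA}
S=[0,x_{\mathrm{id}}],\qquad R=\{(x,w)\in\Delta\times\Delta^2:\ x=N_1^{-1}w_1+N_2^{-1}w_2\}.
\end{equation}

\begin{lemma}\label{lm:group}
Consider the system \eqref{eq:sysA}. If $g\in G$, then a finite bimartingale from $([x_g]_0,y_0)$ ends in $T$ with a rational law. If $\delta x_g\in P$ for some $\delta>0$, then $g\in G$.
\end{lemma}

\begin{proof}
If $g\in G$, some product of $N_1$ and $N_2$ sends $x_g$ to a positive multiple of $x_{\mathrm{id}}$. This multiple lies in $\Delta$, and hence in $S$. Follow the product one factor at a time, using \eqref{eq:cycle} with $w=(N_1x,0)$ or $w=(0,N_2x)$. Since $0\in S$, every branch ends in $T$. All the weights can be taken rational.

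Let $C$ be the set of finite non-negative combinations of the vectors $e_j\otimes\xi(\gamma)$, $\gamma\in G$. It is a convex cone that contains $S$ and is preserved by $N_1^{-1}$ and $N_2^{-1}$. Therefore $P\subseteq C$. Consider the linear functional that sends $e_j\otimes\xi(h)$ to $\|h-g\|^2$, using the Frobenius norm. It vanishes at $\delta x_g\ne0$. If $g\notin G$, it is positive on $C\setminus\{0\}$, so $\delta x_g\notin P$.
\end{proof}

\begin{theorem}\label{th:attain}
No algorithm decides, given $n$ and a balanced list with $\val(\Li)=1$, whether an optimal protocol exists. Moreover, there is no computable function $r(n)$ such that every balanced list with a perfect protocol has one with at most $r(n)$ rounds.
\end{theorem}

\begin{proof}
Given $g$, form $\Li=\Li(T,o)$ for the system \eqref{eq:sysA} and $o=([x_g]_0,y_0)$. Taking $w=(N_1x,0)$ shows that $\Delta\subseteq R(\Delta^2)$. So $\val(\Li)=1$ by Propositions~\ref{pr:limit}(a) and \ref{pr:transfer}(c). By Proposition~\ref{pr:transfer}(a), Proposition~\ref{pr:finite} and Lemma~\ref{lm:group}, a perfect protocol exists if and only if $g\in G$.

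Suppose a computable bound $r(n)$ existed. Then $g\in G$ would be equivalent to the existence of a bimartingale of depth at most $r(n)$ from $o$ that ends in $T$. Carath\'eodory's theorem bounds the branching needed, so this is a first-order sentence over $\R$ with rational coefficients. Tarski's theorem would then decide membership of $G$.
\end{proof}

\subsection{The optimal value}

\begin{theorem}\label{th:value}
No algorithm decides, given $n$ and a balanced list $\Li$, whether $\val(\Li)=1$.
\end{theorem}

\begin{proof}
Let $f$ be the linear functional with $f(e_j\otimes\xi(h))=\|h-\mathrm{id}\|^2-1$. For an integer matrix $h$, this value is negative exactly when $h=\mathrm{id}$. Use the system
$$S=\emptyset,\qquad R=\{(x,(N_1x,N_2x)):\ x\in\Delta,\ f(x)\ge0\},$$
and let $\Li=\Li(T,o)$ with $o=([x_g]_0,y_0)$.

By Propositions~\ref{pr:transfer}(c),(d) and \ref{pr:limit}, we have $\val(\Li)=1$ if and only if $x_g$ belongs to a set $X$ with $X\subseteq R(X^2)$. This inclusion says that $X\subseteq\Delta$, that $X$ is preserved by $N_1$ and $N_2$, and that $f\ge0$ on $X$. Such a set exists exactly when $f\ge0$ on the orbit of $x_g$. Equivalently, $\gamma g\ne\mathrm{id}$ for all $\gamma\in G$. Hence $\val(\Li)=1$ if and only if $g\notin G$.
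\end{proof}

\textbf{Note:} The lists in Theorems~\ref{th:attain} and \ref{th:value} do not depend on $\e$, so no assumption on the real number $\e>0$ is needed.

\subsection{Membership for a fixed alphabet}

So far the alphabet has grown with $g$. We now keep it fixed and encode $g$ in the entries of a single matrix.

\begin{theorem}\label{th:member}
There is an $n$ such that, for every rational $e^\e>1$, no algorithm decides whether a given rational $n^2\times n^2$ matrix belongs to $\M$.
\end{theorem}

\begin{proof}
Use the system \eqref{eq:sysA}, with $H$ and $C_3$ as in the proof of Proposition~\ref{pr:finite}.

\emph{Step 1: a fixed starting point.} Add a summand $V_4=\R^{1+2d}$ to $V$, and enlarge $E$ accordingly. Regard the plane as height 0 in $\R^3$. Add the sites $y_4=(1,1,1)$ and $y_4'=(1,1,2)$, each with terminal polytope $[\Delta^2]_4$, and put $\Sigma_4=[y_3,y_4']$. Replace $T_3$ by
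$$\hat T_3=\conv\bigl(T_3\cup\{2[w]_4-[w]_3:\ w\in\Delta^2\}\bigr).$$
Call the resulting finite set $\hat T$. It contains $T$, because $T_3$ is a face of $\hat T_3$. Let $o=([0]_4,y_4)$. The pair $(\hat T,o)$ fixes $n$ once and for all.

Put $\hat C_3=\conv(\hat T_3\cup[P^2]_3)$. The points of $\hat C_3$ with $u_4=0$ form $C_3$, and the calculation in Lemma~\ref{lm:sections} gives $\hat C_3\cap V_4=[P^2]_4$. Define
$$\hat H=H\cup(\hat C_3\times\{y_3\})\cup([P^2]_4\times\Sigma_4)\cup([\Delta^2]_4\times[y_4,y_4']).$$
For fixed $y$, the sections that differ from those of $H$ are $\hat C_3$, $[P^2]_4$ and $[\Delta^2]_4$, which are convex. For fixed $u$ with $u_4=0$, the section is that of $H$. For $u\in V_4$, it is $\Sigma_4$, $[y_4,y_4']$ or empty. For any other $u$, it is contained in $\{y_3\}$. So $\hat H$ is biconvex and contains $\bco(\hat T)$.

\emph{Step 2: the law certifies the data.} Suppose a finite bimartingale from $o$ ends in $\hat T$, and that its leaves over $y_4$ have total weight $\frac12$ and mean first coordinate $[-w]_4$. We claim that $w\in P^2$.

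Write $\operatorname{ht}(y)$ for the height of $y$. Stop each branch at its first node of height 0, if it has one. Heights are non-negative and are preserved on average, so no leaf of positive height is lost. Let $z$ be a stopped node of height 0. Its parent lies in $\hat H$ at positive height and shares its first coordinate, so this coordinate has the form $[w^z]_4$. As $z\in\hat H$ has height 0, we have $w^z\in P^2$.

Apply \eqref{eq:jensen} to the entries of the biaffine map $(2-\operatorname{ht}(y))\,u_4$ on the stopped tree. This gives
$$[0]_4=\tfrac12[-w]_4+2\sum_z\pi_z[w^z]_4,\qquad\text{that is,}\qquad[w]_4=4\sum_z\pi_z[w^z]_4 .$$
Thus $w$ is a convex combination of the $w^z$, which proves the claim.

\emph{Step 3: a law that does not depend on the witness.} The law in Lemma~\ref{lm:group} depends on an unknown word in the generators. We shall cancel this dependence using the second branch of \eqref{eq:cycle}.

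Consider the rational pairs $(x,c)\in\Delta\times\R^T$ such that a finite bimartingale from $([x]_0,y_0)$ ends in $T$ with law $c$. Let $\A$ be their convex hull. Every pair in $\A$ is realised by a finite bimartingale, using one initial move of the first coordinate. Fix the following rational data:
\begin{itemize}
\item a pair $(0,c^0)\in\A$, which exists because $0\in S$;
\item a pair $(\bar x,\bar c)$ in the relative interior of $\A$;
\item an affine map $\chi:\R^d\to\R^T$ with $(x,\chi(x))\in\aff\A$ for every $x$ in the projection of $\A$;
\item a number $\delta\in(0,1)$ with $(\bar x,\ \bar c+\delta(\chi(x)-c))\in\A$ for all $(x,c)\in\A$.
\end{itemize}
The map $\chi$ exists because $\aff\A$ is a rational affine space. The number $\delta$ exists because the vectors $(0,\chi(x)-c)$ are bounded and parallel to $\aff\A$. These finitely many constants do not depend on $g$, so they can be built into the reduction.

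Given $g$, put $w=(\delta x_g,\bar x)$. Make the following midpoint splittings from $o$:
$$\begin{array}{lcll}
([0]_4,y_4)&\to&([-w]_4,y_4)^\dagger,&([w]_4,y_4),\\
([w]_4,y_4)&\to&([w]_4,y_4')^\dagger,&([w]_4,y_3),\\
([w]_4,y_3)&\to&(2[w]_4-[w]_3,y_3)^\dagger,&([w]_3,y_3).
\end{array}$$
Continue with the last four lines of \eqref{eq:cycle}, and split every marked point into vertices with rational weights. This leaves weight $1/128$ at each of $([\delta x_g]_0,y_0)$ and $([\bar x]_0,y_0)$. The remaining weight forms a computable rational vector $q\in\R^{\hat T}$. Define
$$c_g=q+\tfrac1{128}\bigl(\delta\chi(x_g)+(1-\delta)c^0+\bar c\bigr).$$

If $g\in G$, then $(x_g,c)\in\A$ for some $c$, by Lemma~\ref{lm:group}. We can finish the two open branches with the laws
$$\delta c+(1-\delta)c^0\qquad\text{and}\qquad\bar c+\delta(\chi(x_g)-c).$$
The unknown $c$ cancels, and the total law is $c_g$. So $W_{c_g}\in\M$ by Proposition~\ref{pr:transfer}(b).

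Conversely, if $W_{c_g}\in\M$, then a finite bimartingale from $o$ has law $c_g$. Over $y_4$ this law agrees with $q$, so Step 2 gives $\delta x_g\in P$. By Lemma~\ref{lm:group}, $g\in G$. The rational matrix $W_{c_g}$ is computable from $g$, and the theorem follows.
\end{proof}

\section{Discussion}\label{sc:disc}

\begin{description}
\item[The case $n=2$:] The alphabet in Theorem~\ref{th:three} is the smallest possible. For $n=2$ the set $Z$ is a segment, so every protocol can be refined to end at the four corners of $Z\times Z$. Biaffine functions then determine its law through \eqref{eq:jensen}. This recovers the two-user case of \cite{KOV15}: $\M$ is the polytope of post-processings of two independent randomised responses.

\item[Unbounded protocols:] Undecidability persists if we allow infinite protocols that halt with probability 1. The proof of Theorem~\ref{th:value} provides a perfect protocol of this kind when $g\notin G$. When $g\in G$ there is none, since its truncations would give $\val(\Li)=1$.

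\item[Secure computation:] Drop the privacy requirement, and call a protocol \emph{secure} if, given the inputs and the output, the law of the leaf does not change when either input is changed. This is perfect security against semi-honest parties, with a common output.

\begin{corollary}\label{cor:secure}
For some fixed input and output alphabets, no algorithm decides whether a given rational two-party randomised function has a finite secure protocol.
\end{corollary}

\begin{proof}
Use the matrices $W_{c_g}$ of Theorem~\ref{th:member}, with $e^\e=2$. If $W_{c_g}$ is not stochastic, then $g\notin G$. Otherwise its non-zero columns are strictly positive. A protocol implementing it is then secure exactly when the probability of each leaf, as a function of $(i,j)$, is proportional to the column of its output. This holds exactly when the protocol is private and perfect. So a secure protocol exists if and only if $W_{c_g}\in\M$.
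\end{proof}

\item[Approximation:] Our results concern exact optimality, and this restriction is necessary.

\begin{proposition}
If $e^\e$ is rational, then $\val(\Li)$ can be computed to any prescribed accuracy.
\end{proposition}

\begin{proof}
By Tarski's theorem we can approximate the best score with $r$ rounds, and these scores increase to $\val(\Li)$. For upper bounds, enumerate the rational polynomials $Q$ that are biconcave on $Z\times Z$ and satisfy $Q\ge U$ there. Both conditions are decidable, and \eqref{eq:jensen} gives $\val(\Li)\le Q(\one,\one)$. It remains to show that these bounds come arbitrarily close.

Let $\Phi(a,b)$ be the supremum of the mean of $U$ at the leaves, over finite bimartingales in $Z\times Z$ from $(a,b)$. Then $\Phi\ge U$, and $\Phi$ is bounded and biconcave. It is therefore continuous on the relative interior. Composing with the contraction of ratio $1-\delta$ about $(\one,\one)$ gives a continuous biconcave function on a neighbourhood of $Z\times Z$ in its affine hull. This function is at least $U-O(\delta)$ on $Z\times Z$, and equals $\val(\Li)$ at $(\one,\one)$.

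Mollify it and subtract $\delta(\|a\|^2+\|b\|^2)$, which makes both partial Hessians negative definite. Approximate the result in $C^2$ by a rational polynomial and add a constant of order $\delta$. We obtain an admissible $Q$ with $Q(\one,\one)\le\val(\Li)+O(\delta)$.
\end{proof}
\end{description}

\section{Conclusion}\label{sc:conc}

With one user, or with binary data, exactly optimal local mechanisms can be found by searching finitely many extreme points. We have shown that two users with larger alphabets admit no algorithmic substitute for that search. Feasibility, the exact optimal value and the existence of an optimum are all undecidable. The alphabet in Theorem~\ref{th:member} is very large, and we do not know whether membership of $\M$ is decidable for $n=3$. In our constructions the gain from late rounds is exponentially small, so the sharp rate at which $r$-round protocols approach the optimum on a fixed alphabet is a further natural question.

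\end{document}
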